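\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\Snm}{\mathbb{S}_{n-1}}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{An elementary derivation of the general form of\\ permutation equivariant layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Thiede, Hy and Kondor says that the linear part of any permutation equivariant
layer multiplies each Fourier matrix of its input on the right by a weight matrix.
Since activations are real, Schur's lemma alone does not give this, and existing derivations
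draw on the classification of the irreducible representations of the symmetric group.
We prove the theorem, for all $n$ and all linear actions, from basic linear algebra and the
observation that reversing the cycles of a permutation inverts it.
The proof uses no tableaux, character theory or structure theory of algebras, and it never
constructs or counts the irreducible representations.
\end{abstract}

\section{Introduction}

Much of the design of a symmetry respecting neural network comes down to listing the linear maps
that commute with a group \citep{Cohen2016,KondorTrivedi2018}.
For the symmetric group $\Sn$, this list was worked out for vectors by \citet{DeepSets} and for
tensors of any order by \citet{Maron2019}. In both cases the group permutes coordinates, so
equivariance amounts to sharing parameters \citep{Ravanbakhsh2017}.

\citet{THK2020} treated arbitrary linear actions of $\Sn$. Their complete characterization,
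Theorem~3 in their paper and in this one, says that in Fourier space the linear part of a layer
has the form $F_i\mapsto F_iW_i$. They state it without a written proof, after recalling the
classification of the irreducible representations of $\Sn$ and the fact that all of them can be
realized over $\RR$. The later treatment of \citet{Sverdlov2025} makes the argument explicit:
one combines Schur's lemma with the fact that the real irreducible representations of $\Sn$ stay
irreducible over $\CC$. That fact holds all the difficulty. It is equivalent to the special
case of the theorem where input and output carry the same irreducible representation, and it
fails for other groups.

In this note we give a proof that quotes no representation theory. The classification is
replaced by an induction on $n$ that consists of one trace identity and one averaging step
(Proposition~\ref{prop: scalar}). The closest earlier ideas are the use of Gelfand's trick by
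\citet{VO2005} and the classical link between that trick and real representations.
Section~\ref{sec: fourier} says what we take from them and what we are able to leave out.

\section{Actions of the symmetric group}

All vector spaces are finite dimensional, and real unless stated otherwise.
We identify $\Snm$ with the subgroup of $\Sn$ that fixes $n$.

\begin{definition}
A \textbf{linear action}, or representation, of $\Sn$ on $V$ is a homomorphism
$\sigma\mapsto T_\sigma$ from $\Sn$ to $\mathrm{GL}(V)$. It is an \textbf{irrep} if $V\neq 0$ and
its only invariant subspaces are $0$ and $V$.
\end{definition}

\begin{definition}
Given actions $T$ on $V$ and $T'$ on $V'$, a map $\phi\colon V\to V'$ is \textbf{equivariant} if
$\phi\circ T_\sigma=T'_\sigma\circ\phi$ for every $\sigma\in\Sn$. The two actions are
\textbf{equivalent} if some linear bijection $V\to V'$ is equivariant.
\end{definition}

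Summing any inner product over the group gives an invariant one, so we may always take the
$T_\sigma$ to be orthogonal matrices. The orthogonal complement of an invariant subspace is then
invariant too. Consequently the orthogonal projection onto such a subspace commutes with the
action, and every action is a direct sum of irreps.

\section{First and second order layers}

A layer is a map $f\mapsto\xi(\phi(f))$, with $\phi$ linear and learnable, and $\xi$ a fixed
equivariant nonlinearity. As usual, equivariance of the layer is understood to include
equivariance of $\phi$. (Some such convention is needed, because $\xi=0$ would conceal any $\phi$.
It follows from equivariance of $\xi\circ\phi$ when $\xi$ is injective, and also when $\xi$ is the
ReLU, since then $\phi(f)=\xi(\phi(f))-\xi(\phi(-f))$.)

The most familiar actions are the first order action $[T_\sigma f]_i=f_{\sigma^{-1}(i)}$ on
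$\RR^n$ and the second order action $[T_\sigma f]_{i,j}=f_{\sigma^{-1}(i),\sigma^{-1}(j)}$ on
$\RR^{n\times n}$. For these, $\phi$ can be written out in coordinates. Below, an asterisk stands
for an index that has been summed over, and the $w_p$ are arbitrary real weights.

\begin{theorem}\label{thm: first}
The equivariant linear maps $\RR^n\to\RR^n$ are the maps $\phi(f)_i=w_0f_i+w_1f_\ast$.
\end{theorem}

\begin{theorem}\label{thm: second}
The equivariant linear maps $\RR^{n\times n}\to\RR^{n\times n}$ are the maps
\begin{align*}
\phi(f)_{i,j}={}&w_0f_{i,j}+w_1f_{j,i}+w_2f_{i,\ast}+w_3f_{\ast,i}+w_4f_{\ast,j}+w_5f_{j,\ast}
+w_6f_{\ast,\ast}\\
&+w_7\tr f+w_8f_{i,i}+w_9f_{j,j}\\
&+\delta_{i,j}\,(w_{10}f_{i,i}+w_{11}\tr f+w_{12}f_{\ast,\ast}+w_{13}f_{i,\ast}+w_{14}f_{\ast,i}).
\end{align*}
If input and output are restricted to have zero diagonal, the equivariant linear maps are given,
for $i\neq j$, by the first seven terms.
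\end{theorem}

These are Theorems 1 and 2 and Corollary 4 of \citet{THK2020}. Their proofs in Appendix~B are
included for completeness and are not new. They follow the equality pattern argument of
\citet{Maron2019}, written in the diagram basis of \citet{Jones1994}; see also
\citet{Godfrey2023}. That argument needs an action that permutes coordinates, and the general
theorem does not depend on it.

\section{General layers in Fourier space}\label{sec: fourier}

Choose one real irrep $\rho_i\colon\Sn\to\RR^{d_i\times d_i}$ from each equivalence class.
Splitting an action $T$ into irreps gives a change of basis $U$, the Fourier transform, with
\[
U\,T_\sigma\,U^{-1}=\bigoplus_i\,\bigoplus_{a=1}^{\tau_i}\rho_i(\sigma).
\]
Any such $U$ will do. The sequence $\tau=(\tau_1,\tau_2,\ldots)$ is the \emph{type} of the action.
The $\tau_i$ segments of $Uf$ that belong to $\rho_i$ form the columns of the \emph{Fourier matrix}
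$F_i\in\RR^{d_i\times\tau_i}$. Thus $f\mapsto(F_1,F_2,\ldots)$ is a linear bijection, under which
$\sigma$ acts by $F_i\mapsto\rho_i(\sigma)F_i$.

\begin{theorem}[\citealp{THK2020}]\label{thm: fourier}
Let $\Sn$ act on $V$ and $V'$ with types $\tau$ and $\tau'$. A linear map $\phi\colon V\to V'$ is
equivariant if and only if it acts on the Fourier matrices by
\[
F_i\mapsto F_iW_i\qquad\text{for some}\quad W_i\in\RR^{\tau_i\times\tau'_i}.
\]
The $W_i$ are determined by $\phi$, so the layer has exactly $\sum_i\tau_i\tau'_i$ free parameters.
\end{theorem}

Thiede et al.\ take the $\rho_i$ to be real forms of the complex irreps, labeled by the integer
partitions of $n$. Real representations that are irreducible and inequivalent over $\CC$ are also
so over $\RR$, hence the statement above contains theirs. The labels play no part in the proof,
and the existence of real forms comes out as a consequence.

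\begin{corollary}\label{coro: real}
Over $\CC$, the $\rho_i$ are irreducible and pairwise inequivalent, and every complex irrep of
$\Sn$ is equivalent to one of them.
\end{corollary}

To see what the proof must overcome, let the cyclic group of order three act on $\RR^2$ by
rotations. This is an irrep, so the analog of Theorem~\ref{thm: fourier} would allow only
multiples of the identity. Yet the skew-symmetric matrix of a quarter turn is equivariant as well.
We exclude such a skew-symmetric $J$ for $\Sn$ as follows. If $P$ projects onto an irrep of $\Snm$,
then $\tr(J\rho(\sigma)P)$ equals its own negative, so it vanishes for all $\sigma$. By induction,
$P$ can be replaced in this identity by a matrix of rank one, and this forces $J=0$.

\paragraph{Relation to earlier proofs.}
Once it is known that only scalars commute with a real irrep, Theorem~\ref{thm: fourier} follows
by the usual block argument, which we leave unchanged. The simplification is in proving that
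classical fact. The most economical earlier routes that we know are these.
\begin{enumerate}
\item \textbf{Construction and counting.} One builds a representation for each partition, using
Young symmetrizers \citep{FultonHarris}, polytabloids \citep{Sagan} or products of differences of
variables \citep{Lusztig}. One then shows that each is irreducible over $\CC$, that no two are
equivalent, and that there are no others. The last step uses the theorem that a finite group has
as many complex irreps as conjugacy classes.
\item \textbf{Branching.} \citet{VO2005} start from our Proposition~\ref{prop: reverse}, which is
their Lemma~2.2. They deduce that the centralizer of $\CC[\Snm]$ in $\CC[\Sn]$ is commutative,
and then, by the theory of semisimple algebras, that restriction to $\Snm$ is multiplicity free.
Real matrices emerge from a further analysis of the Young--Jucys--Murphy elements.
\item \textbf{Frobenius--Schur indicators.} That further analysis can be bypassed with general
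theorems. For groups whose irreps are self-dual, a multiplicity free restriction preserves the
indicator \citep[Theorem~3.11]{CST2013}. Alternatively, the constituents of a symmetric Gelfand
pair have indicator $1$ (see \citealp[Theorem~3.3]{Ganguly2025}, who derive this from a formula of
Frame), and this applies to the pair $(\Sn\times\Snm,\mathrm{diag}\,\Snm)$ studied by
\citet{Strahov2007}. Either way, induction shows that all indicators are $1$, and the
Frobenius--Schur theorem converts this into a statement about real representations.
\end{enumerate}
Our argument is nearest to the third route, with which it shares the induction and
Proposition~\ref{prop: reverse}. Its first step is a form of Gelfand's trick, and its second is the
averaging that underlies Schur's orthogonality relations. What we have not seen elsewhere is the
direct application of these two steps to a single real skew-symmetric matrix. This removes the
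need to pass to $\CC$ and back, to establish multiplicity freeness, or to introduce indicators.

\section{Conclusions}

The form of a permutation equivariant layer can be established without knowing what the irreps
of $\Sn$ are, although computing the Fourier transform of course still requires them.
The proof applies verbatim to any finite group $G$ with a chain
$\{e\}=G_1\le\dots\le G_m=G$ in which each element of $G_k$ is conjugated to its inverse by some
element of $G_{k-1}$. In particular, by lowering one degree at a time, it covers the products
$\mathbb{S}_{n_1}\times\dots\times\mathbb{S}_{n_r}$ that act on the weight spaces of neural
networks \citep{Sverdlov2025}.

\section*{Appendix A:\; Supporting propositions}

The first two propositions are standard. The third carries the proof.

\begin{prop}[Schur]\label{prop: schur}
An equivariant linear map between two irreps is either zero or invertible.
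\end{prop}
\begin{proof}
Its kernel and its image are invariant subspaces.
\end{proof}

\begin{prop}\label{prop: reverse}
For every $\sigma\in\Sn$ there is an $h\in\Snm$ with $h\sigma h^{-1}=\sigma^{-1}$.
\end{prop}
\begin{proof}
Pick one point $a$ on each cycle of $\sigma$, with $n$ among the points picked, and reflect each
cycle about its point by setting $h(\sigma^k(a))=\sigma^{-k}(a)$. Then $h(n)=n$ and
$h\sigma=\sigma^{-1}h$.
\end{proof}

\begin{prop}\label{prop: scalar}
Let $\rho$ be an irrep of $\Sn$ on $\RR^d$. If $M\in\RR^{d\times d}$ commutes with every
$\rho(\sigma)$, then $M$ is a multiple of the identity.
\end{prop}
\begin{proof}
We use induction on $n$. If $n=1$ then $d=1$, so let $n\ge2$. Take $\rho$ to be orthogonal and
abbreviate $\rho(\sigma)$ to $\sigma$. Since $\sigma^\top=\sigma^{-1}$, the matrix $M^\top$ also
commutes with every $\sigma$, and hence so does the skew-symmetric matrix $J=M-M^\top$.
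Let $E\subseteq\RR^d$ be a minimal nonzero $\Snm$-invariant subspace. The orthogonal projection
$P$ onto $E$ is symmetric and commutes with $\Snm$.

\smallskip\noindent\emph{A vanishing trace.}
Given $\sigma\in\Sn$, conjugate by the $h$ of Proposition~\ref{prop: reverse} and then transpose:
\begin{equation}\label{eq: trace}
\tr(J\sigma P)=\tr(J\sigma^{-1}P)=\tr(P\sigma J^\top)=-\tr(J\sigma P),
\qquad\text{so}\qquad \tr(J\sigma P)=0.
\end{equation}

\noindent\emph{A matrix of rank one.}
Fix a nonzero $v\in E$ and put $A=\sum_{h\in\Snm}\inp{hv,v}\,h$. For any $u\in E$,
\[
Au=\Big(\sum_{h\in\Snm}h\,uv^\top h^{-1}\Big)\,v.
\]
The matrix in parentheses maps $E$ into $E$ and commutes with $\Snm$, so by induction it acts on
$E$ as a scalar. Hence $Au\in\RR v$. Moreover $Av\neq0$, because
$\inp{Av,v}=\sum_h\inp{hv,v}^2>0$. Therefore $AP=vy^\top$ for some nonzero $y\in\RR^d$.

\smallskip\noindent\emph{Conclusion.}
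For each $\sigma\in\Sn$, the matrix $\sigma A$ is a linear combination of group elements, so
\eqref{eq: trace} gives
\[
0=\tr(J\sigma AP)=y^\top J\,\sigma v.
\]
By irreducibility the vectors $\sigma v$ span $\RR^d$, so $y^\top J=0$. Thus $J$ is singular, and
$J=0$ by Proposition~\ref{prop: schur}. This means that $M$ is symmetric, so it has a real
eigenvalue $c$. Then $M-cI$ is singular, and is likewise zero.
\end{proof}

\section*{Appendix B:\; Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm: first}]
Write $\phi(f)_i=\sum_kc(i,k)f_k$. Equivariance says that $c(\sigma(i),\sigma(k))=c(i,k)$ for all
$\sigma$, that is, $c(i,k)$ depends only on whether $i=k$. Equivalently,
$c(i,k)=w_0\delta_{i,k}+w_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm: second}]
Write $\phi(f)_{i,j}=\sum_{k,l}c(i,j,k,l)f_{k,l}$. As before, equivariance says that $c$ depends
only on which of its arguments are equal. Products of Kronecker deltas have this property. They
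span all functions that do, because the indicator of an equality pattern is a product of factors
$\delta$ and $1-\delta$. A product of deltas identifies the indices within each block of some
partition of the four symbols $i,j,k,l$. The fifteen partitions
\begin{gather*}
ik|jl,\quad il|jk,\quad ik|j|l,\quad il|j|k,\quad jl|i|k,\quad jk|i|l,\quad i|j|k|l,\\
kl|i|j,\quad ikl|j,\quad jkl|i,\qquad ijkl,\quad ij|kl,\quad ij|k|l,\quad ijk|l,\quad ijl|k
\end{gather*}
give the fifteen terms, in order.

In the zero diagonal case, extend $\phi$ equivariantly to all matrices by first erasing the
diagonal of the input. For $i\neq j$ and $f$ with zero diagonal, the last eight terms of the
resulting formula vanish. Conversely, each of the first seven terms remains equivariant when the
diagonal of the output is erased.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm: fourier}]
Let $F_i$ and $F'_j$ be the Fourier matrices of $f$ and $\phi(f)$. Divide $\phi$ into blocks, and
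let $M\in\RR^{d_j\times d_i}$ be the block that carries column $a$ of $F_i$ to column $b$ of
$F'_j$. The group acts on each column separately, so $\phi$ is equivariant if and only if every
block satisfies
\[
M\rho_i(\sigma)=\rho_j(\sigma)M\qquad\text{for all }\sigma\in\Sn.
\]
For $i\neq j$ this holds exactly when $M=0$, by Proposition~\ref{prop: schur}. For $i=j$ it holds
exactly when $M$ is a real multiple of the identity, by Proposition~\ref{prop: scalar}. Calling
this multiple $[W_i]_{a,b}$, the conditions say precisely that $F'_i=F_iW_i$. The
$\sum_i\tau_i\tau'_i$ numbers $[W_i]_{a,b}$ belong to distinct blocks, so they can be chosen freely
and are determined by $\phi$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{coro: real}]
If a complex matrix $M$ satisfies $M\rho_i(\sigma)=\rho_j(\sigma)M$ for all $\sigma$, so do its real
and imaginary parts. Hence $M$ is zero for $i\neq j$ and scalar for $i=j$. The first case gives
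inequivalence. The second, applied to the orthogonal projection onto an invariant subspace of
$\CC^{d_i}$, gives irreducibility. Finally, a complex irrep $X$, regarded as a real
representation, contains a copy of some $\rho_i$. The embedding $\RR^{d_i}\to X$ extends to a
nonzero equivariant $\CC$-linear map $\CC^{d_i}\to X$, which is invertible because its kernel and
image are invariant.
\end{proof}

\end{document}
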